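# The Smallest Recoverable Interquantile Gap in Multiple Quantile Regression with High Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the nonzero slope differences between adjacent quantile levels must be for exact recovery of the model structure. There are $K$ equally spaced levels, $n$ observations, and $p\ge n\vee K$ bounded fixed covariates with a lower sparse eigenvalue bound. The conditional densities are bounded, Lipschitz, and bounded below at the target quantiles. At most $s\ge2$ covariates are active at each level, with $s\log p\,(\log n)^2\le n^{1/3}$. Nonzero slopes must be at least of order $(\log p/n)^{1/2}$. When they exceed a large multiple of this quantity, the minimax threshold for the differences is of order
$$
\min\left[\left\{\frac{\log (sK)}{nK}\right\}^{1/2},\ \frac1{K^2}+\frac1K\left(\frac{\log s}{n}\right)^{1/2}\right].
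$$
The threshold therefore stays at order $K^{-2}$ while $n$ grows from $K^2\log s$ to $K^3\log K$. Inside this range, under a further lower bound on the nonzero slopes, we find its leading constant for every such design. An example shows that the exponent $1/3$ in the sparsity condition cannot be raised.

*Key words and phrases:* Beta-min condition, exact recovery, interquantile difference, minimax lower bound, quantile regression.

## 1 Introduction

Fitting a quantile regression at several levels raises two selection questions: which covariates matter at each level, and which effects change from one level to the next. Koenker & Bassett (1982) tested the equality of slopes across levels. Jiang, Wang & Bondell (2013) and Jiang, Bondell & Wang (2014) selected equal slopes with fused penalties, for a fixed number of covariates and levels. In high dimensions, Belloni & Chernozhukov (2011) and Zheng, Peng & He (2015) studied estimation and variable selection uniformly over a range of levels.

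The closest work is Park, He & Zhou (2017), whose manuscript numbering we follow. Their Theorem 4 shows that a Dantzig-type estimator answers both questions exactly. It assumes that the nonzero coefficients, in their (4.3), and the nonzero adjacent differences, in their (4.4), exceed a multiple of $(s\log p/n)^{1/2}$.

For the coefficients, the order $(\log p/n)^{1/2}$ is familiar from linear regression (Wainwright, 2009). It suffices for smoothed quantile regression with random designs (Tan, Wang & Zhou, 2022). For the differences, we know of no sharp condition that allows $K$ to grow.

This paper supplies that condition. It does not involve $p$, it involves $s$ only through a logarithm, and it has three phases in $K$. On coarse grids the threshold is set by the noise in one difference. On finer grids it is set by a deterministic constraint: a Lipschitz density forces consecutive differences to agree within $O(K^{-2})$. If the gap between zero and nonzero differences is larger than this, every slope is constant or strictly monotone along the grid, and the two extreme levels reveal the whole pattern. We show that, throughout a polynomial range of sample sizes, recovery fails as soon as the gap falls a fixed fraction below the value at which this constraint takes effect.

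Section 2 gives the model, Section 3 the main theorems, and Section 4 a procedure attaining the threshold. Section 5 concludes. Further discussion and all proofs are in the Appendix.

## 2 Model and Notation

The design $X$ has fixed rows $x_i=(1,x_{i1},\ldots,x_{ip})^T$ $(i=1,\ldots,n)$. Coordinate $0$ is the intercept, and the other coordinates are slopes. The responses $y_i$ are independent, with distribution functions $F_i$ and densities $f_i$.

Fix $0<\tau_1<\tau_K<1$. For $K\ge2$ put
$$
\Delta=\tau_K-\tau_1,\qquad h=\Delta/(K-1),\qquad \tau_k=\tau_1+(k-1)h .
$$
We assume that
$$
F_i(q_{ik})=\tau_k,\qquad q_{ik}=x_i^T\beta^{(k)}\qquad(i=1,\ldots,n;\ k=1,\ldots,K). \tag{2.1}
$$
For $k\ge2$ write $d^{(k)}=\beta^{(k)}-\beta^{(k-1)}$. The *model structure* is the collection of sets
$$
T^{(k)}=\{j\ge1:\beta_j^{(k)}\ne0\},\qquad B^{(k)}=\{j\ge1:d_j^{(k)}\ne0\}.
$$

A vector is *$m$-sparse* if it has at most $m$ nonzero slopes. For $W\subset\{1,\ldots,p\}$, let $V_W$ be the space of vectors supported on $W\cup\{0\}$. We write $e_j$ for the coordinate vectors, $\|\delta\|_n=n^{-1/2}\|X\delta\|_2$, and $\rho_\tau(t)=t\{\tau-I(t\le0)\}$.

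## 3 Main Theorems

### 3.1 Conditions

Fix positive constants $L,U,M,\kappa$ with $L<U$ and $L^2<2M\min(\tau_1,1-\tau_K)$.

**Condition 1.** Each $f_i$ is bounded by $U$ and is $M$-Lipschitz, and $f_i(q_{ik})\ge L$ $(k=1,\ldots,K)$.

**Condition 2.** All $|x_{ij}|\le1$, and $\|\delta\|_n\ge\kappa\|\delta\|_2$ for every $3s$-sparse $\delta$.

**Condition 3.** We have $s\ge2$, $p\ge n\vee K$ and $s\log p\,(\log n)^2\le n^{1/3}$.

For $a,b>0$, let $\mathcal P(a,b)$ be the set of distributions satisfying (2.1) and Condition 1 in which every $\beta^{(k)}$ is $s$-sparse and
$$
|\beta_j^{(k)}|\ge a\quad(j\in T^{(k)}),\qquad |d_j^{(k)}|\ge b\quad(j\in B^{(k)}).
$$
For the given design, define
$$
R(a,b)=\inf\ \sup_{\mathcal P(a,b)}\ \mathrm{pr}(\text{the estimated structure is not the true structure}).
$$
The infimum is over all procedures, including randomized ones. Unless stated otherwise, constants depend only on $\tau_1,\tau_K,L,U,M,\kappa$.

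### 3.2 The threshold

Put
$$
b^*=\min\left[\left\{\frac{\log (sK)}{nK}\right\}^{1/2},\ \frac1{K^2}+\frac1K\left(\frac{\log s}{n}\right)^{1/2}\right]. \tag{3.1}
$$

**Theorem 1.** *There are constants $c,C_1>0$, and for each $\alpha\in(0,1)$ constants $C_\alpha,n_\alpha$, such that the following hold under Conditions 2 and 3 for $n\ge n_\alpha$.*

(i) *If $a\ge C_1(\log p/n)^{1/2}$ and $b\ge C_\alpha b^*$, then $R(a,b)\le\alpha$.*

(ii) *If $a\le c(\log p/n)^{1/2}$ or $b\le cb^*$, then $R(a,b)\ge1/4$.*

Both parts apply to every design satisfying Condition 2. The three phases are as follows.

| Number of levels | Order of $b^*$ |
|---|---|
| $K\lesssim(n/\log n)^{1/3}$ | $\{\log(sK)/(nK)\}^{1/2}$ |
| $(n/\log n)^{1/3}\lesssim K\lesssim(n/\log s)^{1/2}$ | $K^{-2}$ |
| $K\gtrsim(n/\log s)^{1/2}$ | $K^{-1}(\log s/n)^{1/2}$ |

In the middle phase we can identify the constant. For $1\le m\le3s$, define
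$$
\gamma_m=\max\{|\delta_j|:\ j\ge1,\ \delta\text{ is $m$-sparse},\ \|X\delta\|_\infty\le1\}.
$$
Condition 2 gives $1\le\gamma_m\le1/\kappa$. Put
$$
b_c=\gamma_sMh^2/L^3 .
$$

**Theorem 2.** *Let $n\to\infty$ under Conditions 2 and 3, with*
$$
K^2\log s=o(n),\qquad n=o(K^3\log K).
$$
*Suppose that $a\ge C_1(\log p/n)^{1/2}$ and $s=o(aK^2)$. Then, for every fixed $\theta\in(0,1)$,*
$$
R\{a,(1+\theta)b_c\}\to0,\qquad R\{a,(1-\theta)b_c\}\to1 .
$$

In this setting $s=o(aK^2)$ holds automatically if $a\ge(s\log p/n)^{1/2}$, the order assumed by Park, He & Zhou (2017).

The last theorem shows that (3.1) is false for substantially larger $s$.

**Theorem 3.** *Fix $\sigma\in(1/3,1/2)$. For every sufficiently large power of two $n$, there are $s\asymp n^\sigma$, $K\asymp(n^2/s)^{1/5}$, and a design with entries $\pm1$ and $p=n$, satisfying Condition 2 with $\kappa=1/2$, such that*
$$
R(a,cK^{-2})\ge1/4\qquad\text{for every }a>0 .
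$$
*For these parameters, $K^{-2}/b^*\ge c\,n^{(3\sigma-1)/10}(\log n)^{-1/2}$.*

## 4 A Two-Step Procedure

The tuning constants $C_2$ and $C_4$ come from Lemmas 4 and 5.

**Step 1: supports.** For each $k$, let $\hat T^{(k)}$ minimize
$$
\min_{\beta\in V_A}\frac1n\sum_i\rho_{\tau_k}(y_i-x_i^T\beta)+C_2|A|\frac{\log p}{n}
$$
over $|A|\le s$. Such $\ell_0$-penalized fits were studied by Chen & Lee (2023).

**Step 2: differences.** Call the grid *coarse* if $K^3\log(sK)\le\Delta^3n$, and *fine* otherwise. On a coarse grid, compare the $N=K-1$ adjacent pairs of levels. On a fine grid, compare only levels $1$ and $K$, so that $N=1$.

Assign the observations independently and uniformly to three folds. Let $\omega_i^{(r)}$ be $3$ if observation $i$ is in fold $r$, and $0$ otherwise. Put $w=n^{-1/3}$. For a compared pair $k<l$, retain only the intercept and the covariates in $W=\hat T^{(k)}\cup\hat T^{(l)}$. At each of the two levels $\tau$, compute
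$$
\tilde\beta\in\arg\min_{\beta\in V_W}\sum_i\omega_i^{(1)}\rho_\tau(y_i-x_i^T\beta),\qquad
\hat H=\frac1{2nw}\sum_i\omega_i^{(2)}x_ix_i^TI(|y_i-x_i^T\tilde\beta|\le w),
$$
$$
\hat\beta=\tilde\beta+\hat H^{-1}\frac1n\sum_i\omega_i^{(3)}x_i\{\tau-I(y_i\le x_i^T\tilde\beta)\}. \tag{4.1}
$$
Set $\hat\beta=\tilde\beta$ if $\hat H$ is singular. This is a one-step correction (Bickel, 1975) with sample splitting (Schick, 1986) and the kernel matrix of Powell (1991).

Flag $j\in W$ if
$$
|\hat\beta_j^{(l)}-\hat\beta_j^{(k)}|>C_4\{(\tau_l-\tau_k)\log(8sN/\alpha)/n\}^{1/2}. \tag{4.2}
$$
On a coarse grid, $\hat B^{(k)}$ is the set flagged for the pair $(k-1,k)$. On a fine grid, every $\hat B^{(k)}$ is the set flagged for $(1,K)$.

## 5 Conclusion

Under Conditions 1–3, the requirement $(s\log p/n)^{1/2}$ on interquantile differences can be lowered to order $b^*$, and no further. We have not determined the leading constants in the two outer phases, or the threshold when $s$ exceeds $n^{1/3}$.

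## 6 Appendix

### 6.1 Discussion of Main Theorems and Conditions

The restrictions on $L,U,M$ exclude only degenerate classes. If $L>U$, or if $L^2>2M\min(\tau_1,1-\tau_K)$, no density satisfies Condition 1; the second assertion follows from (6.4) below.

Under Condition 3, a design of independent random signs satisfies Condition 2 with $\kappa\to1$, with probability tending to one. This follows by bounding the off-diagonal entries of $X^TX/n$ with Hoeffding's inequality. For such designs $b_c\sim Mh^2/L^3$.

Consider a location-scale model $y_i=x_i^T\beta+(x_i^Tr)\epsilon_i$, in which $|d_j^{(k)}|\asymp|r_j|/K$. Park, He & Zhou (2017) require the nonzero $|r_j|$ to be at least of order $K(s\log p/n)^{1/2}$. Under our conditions, including the one on $a$, order $Kb^*$ is sufficient. This is $O\{(\log n/n)^{1/3}\}$ uniformly in $K$, and it decreases once the grid is fine.

The lower bounds on $b$ in Theorems 1 and 2 hold even if the supports are known. They use random coefficient models that have continuously differentiable densities and are linear at every quantile level.

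### 6.2 Computation

Step 2 solves $2N$ quantile regressions with at most $2s+1$ coefficients. On a fine grid it solves two, whatever the value of $K$. Step 1 is combinatorial, and we make no polynomial-time claim for it. The analysis of Step 2 uses only that Step 1 is correct with probability tending to one, so any selector with that property can replace it. The procedure uses $s$ and the constants in the conditions, but not $a$ or $b$.

### 6.3 Lemmas and Proofs

Throughout, $n$ is sufficiently large, and $c,C$ may change from line to line. Lemmas 1–5 assume Conditions 1–3. Write
$$
f_{ik}=f_i(q_{ik}),\qquad \lambda=(\log p/n)^{1/2},\qquad \varepsilon=s^{1/2}\lambda .
$$
Condition 3 gives
$$
\varepsilon\le w/\log n,\qquad s\le w^{-1}(\log n)^{-3},\qquad s\varepsilon\to0,\qquad \varepsilon^{3/2}+s^{1/2}\varepsilon^2\le\lambda. \tag{6.1}
$$
For $|W|\le2s$ and $\delta\in V_W$, Condition 2 gives
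$$
\|X\delta\|_\infty\le\|\delta\|_1\le Cs^{1/2}\|\delta\|_n. \tag{6.2}
$$

Besides Hoeffding's inequality, we use two standard results.

*Bernstein's inequality* (Tropp, 2012). Let $A_i$ be independent, centred, symmetric $m\times m$ matrices with $\|A_i\|\le A$ and $\|\sum_iEA_i^2\|\le v$. Then $\|\sum_iA_i\|\le(2v\zeta)^{1/2}+A\zeta$ with probability at least $1-2me^{-\zeta}$. The scalar case is $m=1$.

*Fano's inequality* (Tsybakov, 2009). Suppose that $P_1,\ldots,P_m\in\mathcal P(a,b)$ have distinct structures. For any distribution $P_0$,
$$
R(a,b)\ge1-\frac{\max_r\mathrm{KL}(P_r,P_0)+\log2}{\log m}. \tag{6.3}
$$

**Lemma 1.** *We have $|f_{il}-f_{ik}|\le M|\tau_l-\tau_k|/L$. If $Mh<L^2$, then*
$$
\|X(d^{(k+1)}-d^{(k)})\|_\infty\le\Gamma_h:=\frac{Mh^2}{(L^2-Mh)^{3/2}}\qquad(k=2,\ldots,K-1).
$$
*Suppose further that the model is in $\mathcal P(a,b)$, that every $d^{(k+1)}-d^{(k)}$ is $m$-sparse with $m\le3s$, and that $b>\gamma_m\Gamma_h$. Then, for each slope $j$, either all $d_j^{(k)}$ vanish, or none vanishes and $|\beta_j^{(K)}-\beta_j^{(1)}|\ge(K-1)b$.*

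Lemma 1 is the deterministic constraint behind the second and third phases.

*Proof.* Almost everywhere $|(f_i^2)'|\le2Mf_i$, so
$$
|f_i(y)^2-f_i(y')^2|\le2M|F_i(y)-F_i(y')|. \tag{6.4}
$$
This proves the first claim, and shows that $f_i^2\ge L^2-Mh$ on $[q_{i1},q_{iK}]$. The quantile function $Q_i$ has derivative $1/f_i(Q_i)$ on $[\tau_1,\tau_K]$. This derivative is Lipschitz with constant $M(L^2-Mh)^{-3/2}$, which bounds the second differences of $Q_i$ by $\Gamma_h$.

Under the further assumptions, $|d_j^{(k+1)}-d_j^{(k)}|<b$. Two numbers in different components of $(-\infty,-b]\cup\{0\}\cup[b,\infty)$ are at least $b$ apart. Hence all $d_j^{(k)}$ lie in one component. $\square$

For fixed weights $\omega_i\in[0,3]$, define
$$
\hat Q_k(\beta)=\frac1n\sum_i\omega_i\rho_{\tau_k}(y_i-x_i^T\beta),
$$
$$
Z_k=\frac1n\sum_i\omega_ix_i\{\tau_k-I(y_i\le q_{ik})\},\qquad H_k=\frac1n\sum_i\omega_if_{ik}x_ix_i^T .
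$$
For each fixed $u$, Hoeffding's inequality gives
$$
|u^TZ_k|\le C\lambda\|u\|_n\quad\text{with probability at least }1-p^{-10}. \tag{6.5}
$$

**Lemma 2.** *With probability at least $1-p^{-4}$, the following holds for all $k$, all $|W|\le2s$, and all $u,\delta\in V_W$ with $\|\delta\|_n\le1$. Every subgradient $G$ of $\hat Q_k$ at $\beta^{(k)}+\delta$ satisfies*
$$
|u^T(G+Z_k-H_k\delta)|\le r(\delta)\|u\|_n,
$$
*where*
$$
r(\delta)=C\left(\varepsilon\|X\delta\|_\infty^{1/2}+s^{1/2}\varepsilon^2+\|X\delta\|_\infty\|\delta\|_n\right).
$$

This is a linearization of the type used by He & Shao (2000). We retain its dependence on $\|X\delta\|_\infty$.

*Proof.* We have $G+Z_k=n^{-1}\sum_i\omega_ix_i\{\iota_i-I(y_i\le q_{ik})\}$, where $\iota_i$ lies between $I(y_i<q_{ik}+x_i^T\delta)$ and $I(y_i\le q_{ik}+x_i^T\delta)$. We may take $\|u\|_n=1$.

In the $\|\cdot\|_n$ unit ball of each $V_W$, choose a net of $\ell_1$ mesh $1/n$. There are at most $\exp(Cs\log p)$ choices of $k$, $W$ and two net points $u',\delta'$. By (6.2), Bernstein's inequality and a union bound, two statements hold for all these choices with the required probability.

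First, the sum
$$
\frac1n\sum_i\omega_i(x_i^Tu')\{I(y_i\le q_{ik}+x_i^T\delta')-I(y_i\le q_{ik})\}
$$
is within $C(\varepsilon\|X\delta'\|_\infty^{1/2}+s^{1/2}\varepsilon^2)$ of its mean. Indeed, its variance is at most $C\|X\delta'\|_\infty/n$, and its terms are bounded by $Cs^{1/2}/n$. Second, at most $Cs\log p$ indices satisfy $|y_i-q_{ik}-x_i^T\delta'|\le1/n$, since the expected number is at most $2U$.

The inequality $|F_i(q_{ik}+t)-\tau_k-f_{ik}t|\le Mt^2/2$ shows that the mean is within $C\|X\delta'\|_\infty\|\delta'\|_n$ of $u'^TH_k\delta'$. Now let $u',\delta'$ be the net points nearest to $u,\delta$. Then $\iota_i$ differs from $I(y_i\le q_{ik}+x_i^T\delta')$ only at the indices counted in the second statement. Passing from $(u',\delta')$ to $(u,\delta)$ therefore costs at most $Cs^{1/2}\varepsilon^2$. $\square$

**Lemma 3.** *Fix $k$ and $W\supset T^{(k)}$ with $|W|\le2s$. Suppose that $u^TH_ku\ge L\|u\|_n^2/2$ on $V_W$. Let $\bar\delta\in V_W$ solve $u^T(H_k\bar\delta-Z_k)=0$ for all $u\in V_W$. With probability at least $1-Cp^{-4}$, every minimizer $\beta^{(k)}+\delta$ of $\hat Q_k$ over $V_W$ satisfies*
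$$
\|\delta\|_n\le\|X\delta\|_\infty\le C\varepsilon,\qquad \|\delta-\bar\delta\|_n\le C\lambda,\qquad \|\delta\|_\infty\le C\lambda .
$$

*Proof.* Each $x_i^T\bar\delta$ equals $u^TZ_k$ for a fixed $u$ with $\|u\|_n\le Cs^{1/2}$. Each $\bar\delta_j$ has this form with $\|u\|_n\le C$. Apply (6.5) to these vectors and to a $\|\cdot\|_n$-orthonormal basis of $V_W$. This gives
$$
\|X\bar\delta\|_\infty\le C\varepsilon,\qquad\|\bar\delta\|_\infty\le C\lambda,\qquad |u^TZ_k|\le C\varepsilon\|u\|_n\quad(u\in V_W).
$$

On the sphere $\|\delta\|_n=C'\varepsilon$, (6.1) and (6.2) give $r(\delta)=o(\varepsilon)$. For a large constant $C'$, Lemma 2 then gives $\delta^TG>0$ on this sphere. By convexity, all minimizers lie inside it.

At a minimizer some subgradient is orthogonal to $V_W$, so $\|\delta-\bar\delta\|_n\le Cr(\delta)$. With $t=\|X\delta\|_\infty$, (6.2) yields
$$
t\le C\varepsilon+Cs^{1/2}\varepsilon t^{1/2}+Cs\varepsilon^2+Cs^{1/2}\varepsilon t .
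$$
Hence $t\le C(\varepsilon+s\varepsilon^2)\le C\varepsilon$. Now (6.1) gives $r(\delta)\le C\lambda$, and the remaining claims follow from Condition 2. $\square$

**Lemma 4.** *There are constants $C_1,C_2$ such that, if $a\ge C_1\lambda$, Step 1 recovers all $T^{(k)}$ with probability at least $1-Cp^{-3}$, uniformly over $\mathcal P(a,b)$.*

*Proof.* Use unit weights, fix $k$, and drop it from the notation. Let $\tilde\beta=\beta+\delta$ minimize $\hat Q$ over $V_T$, and work on the events of Lemmas 2 and 3.

For a slope $j\notin T$, let $\pi_j$ be an $H$-orthogonal projection of $e_j$ onto $V_T$. Then
$$
e_j^T(H\bar\delta-Z)=(\pi_j-e_j)^TZ,\qquad \|\pi_j-e_j\|_n\le(U/L)^{1/2}.
$$
By (6.5), we may assume that all these quantities are at most $C\lambda$ in absolute value.

Let $A\ne T$ with $|A|\le s$, and put $m_+=|A\setminus T|$ and $m_-=|T\setminus A|$. For $v\in V_{A\cup T}$ with $D=\|v\|_n$, we obtain
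$$
|v^T(H\delta-Z)|\le C\lambda D+C\lambda\|v_{A\setminus T}\|_1\le C\lambda(1+m_+)^{1/2}D .
$$
For $0\le t\le1$, we have $\|X(\delta+tv)\|_\infty\le C(\varepsilon+s^{1/2}D)$. If $D\le c_0s^{-1/2}$ for a small constant $c_0$, then (6.1) and the arithmetic-geometric mean inequality give
$$
r(\delta+tv)\le C\lambda+C\varepsilon s^{1/4}D^{1/2}+C(\varepsilon+s^{1/2}D)(\varepsilon+D)\le C\lambda+LD/8 .
$$
Integrating the bound of Lemma 2 along the segment yields, for a constant $C_3$,
$$
\hat Q(\tilde\beta+v)-\hat Q(\tilde\beta)\ge\tfrac38LD^2-C\lambda(1+m_+)^{1/2}D\ge\tfrac14LD^2-C_3\lambda^2(1+m_+). \tag{6.6}
$$

Set $C_2=3C_3$, and let $\tilde\beta+v$ be the fit on $A$. If $D>c_0s^{-1/2}$, convexity and (6.6) show that the loss increases by at least $Lc_0^2/(4s)-C_3\lambda^2(1+s)$. This exceeds the largest possible penalty saving $C_2s\lambda^2$, because $s\lambda\to0$.

Otherwise (6.6) applies directly. For large $C_1$ we have $|\tilde\beta_j|\ge a/2$ on $T$, so $D^2\ge\kappa^2m_-a^2/4$. Enlarge $C_1$ so that $L\kappa^2a^2/16\ge5C_3\lambda^2$. The criterion at $A$ then exceeds that at $T$ by at least
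$$
2C_3\lambda^2(m_++m_-)-C_3\lambda^2>0 .
$$
A union bound over the $K\le p$ levels finishes the proof. $\square$

**Lemma 5.** *Let $k<l$ satisfy $t=\tau_l-\tau_k\ge w$. Compute (4.1) with a fixed set $W\supset T^{(k)}\cup T^{(l)}$, $|W|\le2s$. There is a constant $C_4$ such that, for $j\in W$ and $1\le\zeta\le n^{1/3}$,*
$$
\mathrm{pr}\left\{|\hat\beta_j^{(l)}-\hat\beta_j^{(k)}-\beta_j^{(l)}+\beta_j^{(k)}|>C_4(t\zeta/n)^{1/2}\right\}\le2e^{-\zeta}+Cn^{-3}.
$$

The factor $t^{1/2}$ comes from cancellation between the two levels. Preserving it requires a remainder of order $n^{-2/3}$ at each level.

*Proof.* The estimator is equivariant under a change of basis in $V_W$. Choose a basis in which the covariates $z_i$ satisfy $n^{-1}\sum_iz_iz_i^T=I$. Then $\|z_i\|_2\le Cs^{1/2}$, and slope $j$ is represented by a vector $u$ with $\|u\|_2\le1/\kappa$.

Fix one of the two levels and drop its index. Let $H$ and $H^{(r)}$ be the matrices defined above with unit weights and with weights $\omega^{(r)}$, respectively. Let $Z$ be the score with weights $\omega^{(3)}$, and put $v=H^{-1}u$. We first show that
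$$
|\hat\beta_j-\beta_j-v^TZ|\le Cw^2 \tag{6.7}
$$
with probability at least $1-Cn^{-3}$. Each probabilistic bound in this part fails with probability at most $Cn^{-3}$. We repeatedly use (6.1) and $n^{-1}=w^3$.

Matrix Bernstein, applied to the fold labels, gives $\|H^{(r)}-H\|\le C\varepsilon$ $(r=1,2,3)$. Condition on such labels. By Lemma 3, the pilot error $\delta$ satisfies $\|\delta\|_2\le\max_i|z_i^T\delta|\le C\varepsilon$. Condition also on fold 1.

Write $\hat H=\bar H+\Xi$, where $\bar H$ is the conditional mean. The Lipschitz condition gives $\|\bar H-H^{(2)}\|\le Cw$. For $\Xi$, both parameters in matrix Bernstein are at most $Cs/(nw)$, so $\|\Xi\|\le C\varepsilon w^{-1/2}$. Thus $\hat H$ is invertible, and $\hat v=\hat H^{-1}u$ satisfies
$$
\|\hat v-v\|_2+\|\hat H-H^{(3)}\|\le Cw^{1/2}/\log n. \tag{6.8}
$$
Scalar Bernstein gives
$$
|v^T\Xi\delta|\le C\varepsilon\left(\frac{\log n}{nw}\right)^{1/2}+\frac{Cs^{1/2}\varepsilon\log n}{nw}\le Cw^2. \tag{6.9}
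$$

The score in (4.1) equals $Z-H^{(3)}\delta-N_1-N_2$. Here $N_1$ is the centred version of
$$
\frac1n\sum_i\omega_i^{(3)}z_i\{I(y_i\le q_i+z_i^T\delta)-I(y_i\le q_i)\},
$$
and the Taylor remainder $N_2$ has norm at most $C\varepsilon^2$. Therefore
$$
\hat\beta_j-\beta_j-v^TZ=\hat v^T(\hat H-H^{(3)})\delta+(\hat v-v)^TZ-\hat v^TN_1-\hat v^TN_2 .
$$
The first term is the sum of $(\hat v-v)^T(\hat H-H^{(3)})\delta$, $v^T(\bar H-H^{(3)})\delta$ and $v^T\Xi\delta$. By (6.8) and (6.9), it is at most $Cw\varepsilon+Cw^2$ in absolute value. The last term is at most $C\varepsilon^2$.

Given folds 1 and 2, the vector $\hat v$ is fixed. Hoeffding's and Bernstein's inequalities then give
$$
|(\hat v-v)^TZ|\le C\frac{w^{1/2}}{\log n}\left(\frac{\log n}n\right)^{1/2},\qquad
|\hat v^TN_1|\le C\left(\frac{\varepsilon\log n}n\right)^{1/2}+\frac{Cs^{1/2}\log n}{n}.
$$
Both bounds are at most $Cw^2$, which proves (6.7).

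Restore the level indices and put $\psi_{ik}=\tau_k-I(y_i\le q_{ik})$. The difference of the two leading terms is
$$
\frac1n\sum_i\omega_i^{(3)}\left\{v_l^Tz_i(\psi_{il}-\psi_{ik})+(v_l-v_k)^Tz_i\psi_{ik}\right\}.
$$
We have $\mathrm{var}(\psi_{il}-\psi_{ik})\le t$, and Lemma 1 gives $\|v_l-v_k\|_2\le Ct$. Given the labels, this centred sum has variance at most $Ct/n$ and terms bounded by $Cs^{1/2}/n$. Bernstein's inequality proves the claim, since $s\zeta\le nt$ and $w^2\le(t/n)^{1/2}$. $\square$

The next two lemmas provide the alternatives for the lower bounds.

**Lemma 6.** *Fix $\theta\in(0,1)$. There are $L'\in(L,U)$, $\vartheta>0$, an open interval $J\supset[\tau_1,\tau_K]$, and a quantile function $Q_0$ with slope $1/L'$ on $J$, with the following properties.*

(i) *Let $g\in C^2$ have compact support in $J$, with $\|g'\|_\infty\le\vartheta$ and $\|g''\|_\infty\le(1-\theta)M/L^3$. Then $Q_0+g$ is the quantile function of a continuously differentiable density satisfying Condition 1.*

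(ii) *Let $g,\tilde g$ be as in (i), and suppose that they agree outside a subinterval of $J$ on which $g$ is affine. The corresponding laws $P,\tilde P$ satisfy $\mathrm{KL}(\tilde P,P)\le U^2\int(\tilde g'-g')^2$.*

*Proof.* Choose $L<L'<L''\le U$ with $(1-\theta)L''^3\le L^3$ and $L'^2<2M\min(\tau_1,1-\tau_K)$. Take a trapezoidal density of height $L'$, with rounded corners and slope at most $M$ in absolute value. The mass of each ramp can be made arbitrarily close to $L'^2/(2M)$. The flat part then covers a suitable interval $J$ of levels. Let $Q_0$ be the quantile function of this density.

For $Q=Q_0+g$ and $u\in J$, the density and its derivative at $Q(u)$ are $1/Q'(u)$ and $-g''(u)/Q'(u)^3$. For small $\vartheta$ the former lies in $[L,L'']$, so the latter is bounded by $M$. Elsewhere the density is unchanged. This proves (i).

For (ii), put $t=(\tilde g'-g')/Q'$ on the subinterval, where $Q'$ is constant. Then $\int t=0$, and $|t|\le1/2$ for small $\vartheta$. The divergence equals $-\int\log(1+t)$, which is at most $\int t^2$. $\square$

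**Lemma 7.** *For every $\eta>0$ there are an integer $m_0$ and a function $\phi\in C^2(\mathbb R)$ supported on $[0,m_0]$ such that $\|\phi''\|_\infty\le1+\eta$, and the increments $\phi(k)-\phi(k-1)$ $(k\in\mathbb Z)$ lie in $\{-1,0,1\}$ and are not all zero.*

The constant $1$ cannot be lowered, because some second difference of $\phi$ has absolute value at least $1$. To approach it, we let $\phi$ oscillate between grid points, using the quadratic Euler spline (Schoenberg, 1973).

*Proof.* Start with the odd, $2$-periodic function equal to $t(1-t)/2$ on $[0,1]$. Its derivative is $1$-Lipschitz and equals $1/2$ at zero. Convolve it with a narrow even mollifier and rescale. This gives a smooth, odd, $2$-periodic function $S$ with $S'(0)=1/2$ and $\|S''\|_\infty\le1+\eta/2$. It vanishes at every integer, and $S''(0)=0$.

Let $\chi_0$ be a smooth function with values in $[0,1]$, supported on $[-1,1]$ and equal to one near zero. For an integer $m$, put
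$$
\phi_0(t)=t_+-\mathrm{sign}(t)S(t)\chi_0(t/m).
$$
At zero, both one-sided first derivatives equal $1/2$ and both one-sided second derivatives vanish. Thus $\phi_0\in C^2$. It equals $t_+$ at the integers and for $|t|\ge m$. For large $m$, $\|\phi_0''\|_\infty\le1+\eta$.

Take $m_0=8m$ and
$$
\phi(t)=\phi_0(t-m)-\phi_0(t-3m)-\phi_0(t-5m)+\phi_0(t-7m).
$$
At most one of the four second derivatives is nonzero at any point. On the integers, $\phi$ is a trapezoid with slopes $0$ and $\pm1$. $\square$

### 6.4 Proofs of Theorems

*Proof of Theorem 1(i).* By Lemma 4, Step 1 is correct with probability $1-o(1)$. On that event, Step 2 coincides with the version that uses the true supports.

Apply Lemma 5 to that version with $\zeta=\log(8sN/\alpha)$. Its spacing assumption holds because $h\ge w$ on a coarse grid and $\Delta\ge w$ on a fine grid. There are at most $2sN\le n$ comparisons. With probability at least $1-\alpha/2-o(1)$, every error is at most the threshold in (4.2).

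On a coarse grid, $b^*$ equals the first term of (3.1). For large $C_\alpha$, every nonzero difference exceeds twice the threshold, so every decision is correct.

On a fine grid, $K$ tends to infinity with $n$, and
$$
b^*\ge c\{K^{-2}+K^{-1}(\log s/n)^{1/2}\}.
$$
For large $C_\alpha$ we have $b>\gamma_{3s}\Gamma_h$, and $(K-1)b$ exceeds twice the threshold. Lemma 1 with $m=3s$ shows that the single comparison recovers every $B^{(k)}$. $\square$

*Proof of Theorem 1(ii).* The risk is nonincreasing in $a$ and $b$, so it suffices to treat the largest value allowed in each case below.

Take $Q_0$ from Lemma 6 with $\theta=1/2$. Let $\chi$ be smooth, compactly supported in $J$, and equal to one near $[\tau_1,\tau_K]$. Put $\chi_1(u)=u\chi(u)$. For a vector function $g$, let $P_g$ be the law of
$$
y_i=Q_0(u_i)+x_i^T\{\beta^\circ+g(u_i)\}\qquad(i=1,\ldots,n), \tag{6.10}
$$
where the $u_i$ are independent and uniform on $(0,1)$. We apply Lemma 6 to each $x_i^Tg$. Let $P_0$ correspond to $g=0$.

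*Small coefficients.* Let $a=c\lambda$, $\beta^\circ=0$ and $g=a\chi e_j$ $(j=1,\ldots,p)$. These models belong to $\mathcal P(a,b)$ for every $b$ and have distinct supports. Their divergence from $P_0$ is at most $Cna^2=Cc^2\log p$. For small $c$, (6.3) gives $R(a,b)\ge1/4$.

For the next two families, let $\beta^\circ=(a+1)\sum_{j=1}^se_j$. All perturbations are bounded by one, so the condition on nonzero slopes holds.

*Differences at every level.* Let $b=ch(\log s/n)^{1/2}$ and $g=(b/h)\chi_1e_j$ $(j=1,\ldots,s)$. Slope $j$ has every difference equal to $b$, and the other slopes are constant. The divergence from $P_0$ is at most $Cnb^2/h^2=Cc^2\log s$. Together with $P_0$, we have $s+1\ge3$ structures. Since $1-\log2/\log3>1/4$, (6.3) gives $R(a,b)\ge1/4$ for small $c$.

*Differences at a few levels.* Take $\phi$ from Lemma 7 with $\eta=1$, and suppose that $K>m_0$. Let
$$
b=c\min[h^2,\{h\log(sK)/n\}^{1/2}],\qquad g(u)=b\,\phi\{(u-\tau_k)/h\}e_j .
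$$
Here $1\le j\le s$, and $k$ ranges over $1,1+m_0,\ldots$ subject to $k+m_0\le K$. We have $\|(x_i^Tg)'\|_\infty\le Cch$ and $\|(x_i^Tg)''\|_\infty\le Cc$, and all slope differences lie in $\{-b,0,b\}$. For small $c$, these models belong to $\mathcal P(a,b)$.

Including $P_0$, there are at least $\max\{3,sK/(4m_0)\}$ distinct structures. The divergences are at most $Cnb^2/h\le Cc^2\log(sK)$. Again (6.3) gives $R(a,b)\ge1/4$.

Finally,
$$
b^*\le C\max\left(h(\log s/n)^{1/2},\ \min[h^2,\{h\log(sK)/n\}^{1/2}]\right).
$$
When $K\le m_0$, the first entry alone bounds $b^*$ up to a constant. The last two families therefore cover every $K$. $\square$

*Proof of Theorem 2.* The assumptions give $K\ge(n/\log n)^{1/3}$ for large $n$, and hence $sh\to0$.

For the upper bound, we first show that the vectors $d^{(k+1)}-d^{(k)}$ are $s$-sparse. Consider a window of $s+2$ consecutive levels, and a slope $j$ that is nonzero somewhere in it. If this slope also vanishes in the window, one of its differences there has absolute value at least $a$. By Lemma 1, its differences in the window vary by at most $s\gamma_{3s}\Gamma_h=o(a)$. They therefore share a strict sign, and the slope vanishes only once.

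If $m$ slopes are nonzero somewhere in the window, counting nonzero entries gives $m(s+1)\le s(s+2)$. Hence $m\le s$. Any three consecutive levels lie in such a window, which proves the claim.

For $b=(1+\theta)b_c$ and large $n$, we have $b>\gamma_s\Gamma_h$, so Lemma 1 applies with $m=s$. The grid is fine. For fixed $\alpha$, the threshold in (4.2) is $o(1/K)$, whereas $(K-1)b\ge c/K$. The proof of Theorem 1(i) gives $\limsup R(a,b)\le\alpha$, and $\alpha$ is arbitrary.

For the lower bound, put $b=(1-\theta)b_c$. Choose an $s$-sparse $\delta$ with $\|X\delta\|_\infty\le1$ and $\delta_j=\gamma_s$ for some $j\ge1$. Let $A$ be its set of nonzero slopes, and note that $|\delta_l|\le\gamma_s$ on $A$.

Use Lemma 6 with $\theta/2$ in place of $\theta$, and Lemma 7 with $\eta=\theta/4$. In (6.10), take $\beta^\circ=(a+1)\sum_{l\in A}e_l$ and
$$
g_0=\frac{2b}h\chi_1\sum_{l\in A\setminus\{j\}}e_l,\qquad
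g_k(u)=g_0(u)+\frac b{\gamma_s}\phi\left(\frac{u-\tau_k}h\right)\delta ,
$$
where $k=1,1+m_0,\ldots$ and $k+m_0\le K$. With constants now allowed to depend on $\theta$,
$$
\|(x_i^Tg_k)'\|_\infty\le Csh\to0,\qquad
\|(x_i^Tg_k)''\|_\infty\le Csh+(1-\theta)(1+\theta/4)\frac M{L^3}\le\left(1-\frac\theta2\right)\frac M{L^3}.
$$
Slope $j$ has differences in $\{-b,0,b\}$. Every other slope in $A$ has differences at least $2b-b=b$. Also $\|g_k(u)\|_\infty\to0$ uniformly. Hence $P_{g_k}\in\mathcal P(a,b)$, and these models have at least $K/(4m_0)$ distinct structures.

Since $g_0$ is affine on $[\tau_1,\tau_K]$, Lemma 6(ii) gives
$$
\mathrm{KL}(P_{g_k},P_{g_0})\le Cnb^2/h\le Cnh^3=o(\log K).
$$
By (6.3), $R(a,b)\to1$. $\square$

*Proof of Theorem 3.* The construction uses incidental block parameters (Neyman & Scott, 1948) and compares two mixtures of product measures, in the spirit of Robins et al. (2009).

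*The design.* Let $s\asymp n^\sigma$ be a power of two, and split the rows into $s$ blocks of size $m=n/s$. Columns $0,\ldots,s-1$ are constant on blocks and form a Hadamard matrix across blocks, with column $0$ equal to one. Column $s$ has entries $\pm1$, balanced within each block.

Fill the other columns with independent signs. With positive probability, all off-diagonal entries of $X^TX/n$ are at most $C(\log n/n)^{1/2}=o(1/s)$ in absolute value. Fix such a design. It satisfies Condition 2 with $\kappa=1/2$.

*The two families.* Take $Q_0,L',\chi$ as in the proof of Theorem 1(ii), and let $\beta^\circ=(a+1)\sum_{j=1}^se_j$. For small constants $c_1,c_2$, put
$$
\nu=c_1(s/n^2)^{1/5},\qquad b=c_2\nu^2,\qquad K-1=\lfloor\Delta/(4L'\nu)\rfloor .
$$
Then $h\ge4L'\nu$ and $b\asymp K^{-2}$. Since $\sigma>1/3$, we also have $m\nu^2\to0$.

Give each block an independent uniform sign $\xi$. In the first family, the observations in that block have quantile functions
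$$
Q_0(u)+x_i^T\beta^\circ+\nu\xi\chi(u).
$$
On the grid, these shifts change each Hadamard coefficient by at most $\nu$, by the same amount at every level. Each model is in $\mathcal P(a,b)$ and has all $B^{(k)}$ empty.

Write $Y_i=y_i-x_i^T\beta^\circ-Q_0(\tau_1)$. On $[-3\nu,3\nu]$, its distribution function is $\tau_1+L'(y-\nu\xi)$. Let $\psi$ be smooth, odd, supported on $[-3,3]$, and equal to one on $[1/2,2]$. In the second family, subtract
$$
x_{is}\xi L'b\,\psi(y/\nu)
$$
from the distribution function of $Y_i$. The density changes by $O(\nu)$, within its flat part, and its derivative changes by $O(c_2)$. Thus Condition 1 holds for small $c_2$.

The $\tau_1$ quantile of $Y_i$ becomes $\nu\xi+x_{is}b$, because $\xi\psi(\xi+x_{is}b/\nu)=1$. The other grid quantiles are at least $3\nu$ and are unchanged. Each model in the second family is therefore in $\mathcal P(a,b)$ and has $B^{(2)}=\{s\}$.

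*The distance between the mixtures.* Consider one block. Given $\xi$, the likelihood ratio of the second family to the first is
$$
\prod_i(1+\xi t_i)=1+\Pi_e+\xi\Pi_o,\qquad t_i=-x_{is}(b/\nu)\psi'(Y_i/\nu).
$$
Here $\Pi_e$ and $\Pi_o$ sum the products of the $t_i$ over nonempty subsets of even and odd size, respectively. Take expectations under the first mixture, and let $\pi=E(\xi\mid Y_1,\ldots,Y_m)$. The chi-squared divergence between the mixtures is
$$
E(\Pi_e+\pi\Pi_o)^2\le2E\Pi_e^2+2E(\pi^2\Pi_o^2).
$$
The $t_i$ are independent and centred, with variance at most $C\nu^3$. Hence
$$
E\Pi_e^2\le\cosh(Cm\nu^3)-1\le Cm^2\nu^6 .
$$

Let $\mathcal I=\{i:|Y_i|\le3\nu\}$. Given $\mathcal I$, the observations in $\mathcal I$ are independent and uniform. They are also independent of the remaining observations, which determine $\pi$. Thus
$$
E(\Pi_o^2\mid\mathcal I,\pi)\le\sinh(C|\mathcal I|\nu^2)\le C|\mathcal I|\nu^2 .
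$$
The event $i\in\mathcal I$ has probability $6L'\nu$ and is independent of $\xi$ and the other observations. On this event, $\pi$ is the posterior mean based on the other $m-1$ observations. Let $p_\pm$ be their joint densities given $\xi=\pm1$. Then
$$
E(\pi^2\mid i\in\mathcal I)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(p_+^{1/2}-p_-^{1/2})^2\le Cm\nu^2 .
$$
For the last inequality, compare each $p_\pm$ with the unshifted model, bound the squared Hellinger distance by the Kullback–Leibler divergence, and use Lemma 6(ii). Summing over $i$ gives $E(\pi^2|\mathcal I|)\le Cm^2\nu^3$. The chi-squared divergence for one block is therefore at most $Cm^2\nu^5$.

The blocks are independent, so the total divergence is at most
$$
\exp(Csm^2\nu^5)-1=\exp(Cc_1^5)-1\le1
$$
for small $c_1$. The mixtures are then within $1/2$ in total variation. Any procedure errs with probability at least $1/4$ under some model in one of the families.

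Finally,
$$
K^{-2}/b^*\ge\left\{\frac n{K^3\log(sK)}\right\}^{1/2}\ge c\,(s^3/n)^{1/10}(\log n)^{-1/2}. \qquad\square
$$

## References

Belloni, A. & Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* **39**, 82–130.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70**, 428–434.

Chen, L.-Y. & Lee, S. (2023). Sparse quantile regression. *J. Econometrics* **235**, 2195–2217.

He, X. & Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73**, 120–135.

Jiang, L., Bondell, H. D. & Wang, H. J. (2014). Interquantile shrinkage and variable selection in quantile regression. *Comput. Statist. Data Anal.* **69**, 208–219.

Jiang, L., Wang, H. J. & Bondell, H. D. (2013). Interquantile shrinkage in regression models. *J. Comput. Graph. Statist.* **22**, 970–986.

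Koenker, R. & Bassett, G. (1982). Robust tests for heteroscedasticity based on regression quantiles. *Econometrica* **50**, 43–61.

Neyman, J. & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Park, S., He, X. & Zhou, S. (2017). Dantzig-type penalization for multiple quantile regression with high dimensional covariates. *Statist. Sinica* **27**, 1619–1638.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

Schoenberg, I. J. (1973). *Cardinal Spline Interpolation*. SIAM.

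Tan, K. M., Wang, L. & Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Statist. Soc. B* **84**, 205–233.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728–5741.

Zheng, Q., Peng, L. & He, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. *Ann. Statist.* **43**, 2225–2258.
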